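\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bo}{\bm{o}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\mm}{\bm{m}}
\newcommand{\ff}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\rG}{\mathrm{G}}
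\newcommand{\rS}{\mathrm{S}}
\newcommand{\snr}{\mathrm{snr}}
\begin{document}

\title{The Exact Random-Coding Rate of Vectorized Generalized Nearest Neighbor Decoding for Stationary Channels with Finite Information Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Li, Pang, Wu and Zhang determined the largest generalized mutual information (GMI) of the vectorized generalized nearest neighbor decoding rule (Vec-GNNDR) for channels that are independent from block to block. They conjectured that a similar result holds when the memory spans the whole codeword. This work proves the conjecture, with a matching converse, for every stationary ergodic channel whose information rate under white Gaussian input is finite. The processing and scaling functions may depend arbitrarily on the entire received sequence, but not on the codebook. The largest rate at which the error probability averaged over white Gaussian codebooks vanishes is an explicit functional of the minimum mean-squared error and the limiting spectrum of the posterior covariance. Under the same hypotheses, we also find this rate when the processed output has reduced dimension, and when codewords of atypical energy are discarded. In the latter case the rate obeys a Szeg\H{o}-type prediction formula and can be strictly larger. For independent blocks the converses are strong. For unrestricted dimension, a worst-case formula removes the ergodicity hypothesis. Examples show that finiteness of the information rate cannot be omitted and that memory can destroy the strong converse.
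\end{abstract}

\section{Introduction}

A Gaussian random codebook with minimum-distance decoding achieves the capacity of the additive white Gaussian noise (AWGN) channel \cite{shannon}. The same pair is often used on other channels because it is simple and robust. Lapidoth \cite{lapidoth} showed that, for stationary ergodic additive noise, its largest random-coding rate depends on the noise only through its power. Ergodic fading channels with symbol-wise metrics were treated in \cite{lapidothshamai,weingarten}.

These results belong to the theory of mismatched decoding \cite{merhav,scarlett}, in which the generalized mutual information (GMI) and the LM rate describe random coding with a prescribed metric. Prescribed metrics on channels with memory were studied in \cite{ganti,huleihel}, and a multi-letter formula for their mismatch capacity was given in \cite{somekh}. For linear Gaussian channels, Rusek and Prlja \cite{rusek} optimized quadratic metrics with short memory.

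For general memoryless channels, Wang and Zhang \cite{wang} introduced the generalized nearest neighbor decoding rule (GNNDR), which processes the output and scales the codeword according to the observation. They found its largest GMI for Gaussian codebooks when the posterior variance stays below the input power. General constellations were considered in \cite{pang}, and related rates based on Gaussian models of the posterior appear in \cite{kramer}. The work closest to ours is that of Liu, Li, Pang, Wu and Zhang \cite{liu}. They defined the vectorized rule (Vec-GNNDR) for in-block memory (IBM) channels, whose blocks are independent. Their main theorem expresses the largest GMI of block-wise metrics through the posterior mean and the eigenvalues of the posterior covariance.

The concluding section of \cite{liu} conjectures that, under suitable dependence and stability conditions, the characterization survives when a whole codeword is treated as one block. It asks which channels admit the necessary convergence analysis, and also what happens when the processed output has reduced dimension. Two difficulties arise. The metric of a single long block is not a sum to which a law of large numbers applies. In addition, a decoder that sees the whole output could beat the GMI by exploiting a few directions that are usually, though not always, known very precisely. We show that the second phenomenon does occur, and that a finite information rate rules it out. Assuming throughout that the information rate under white Gaussian input is finite, we obtain the following results.
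\begin{itemize}
\item For every stationary ergodic channel, the largest rate of the Gaussian ensemble, over all processing and scaling functions of the entire output, is the long-block limit of the GMI in \cite[Theorem~1]{liu}. The metric of that theorem, applied to the codeword as one block, achieves it (Theorem~\ref{thm:main}). No mixing condition is needed.
\item For the same channels we find the largest rate after a vanishing fraction of codewords, those of atypical energy, is discarded. It is given by a one-step prediction error, and the optimal metric needs no eigenvalue truncation. It can strictly exceed the rate of \cite{liu} even on IBM channels.
\item On IBM channels both rates satisfy a strong converse against all such functions (Theorem~\ref{thm:main}).
\item For stationary channels that are not ergodic, both rates are given by an infimum over reweightings of the ergodic components (Theorem~\ref{thm:nonergodic}).
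\item For stationary ergodic channels and the Gaussian ensemble, we determine the exact trade-off between rate and the total dimension of the processed output (Theorem~\ref{thm:rank}).
\end{itemize}
As in \cite{lapidoth}, the converses concern ensemble-average error probability. They are not upper bounds on the mismatch capacity.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states and proves the main results, and Section~\ref{sec:rank} treats restricted dimension. Section~\ref{sec:cases} evaluates the rates on examples and tests the hypotheses. Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation} Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\bm{A}^H$ is the conjugate transpose. Scalar functions act on Hermitian matrices through their eigenvalues. This applies in particular to $t\wedge P=\min\{t,P\}$ and $(t)_+=\max\{t,0\}$. The circularly symmetric Gaussian law is $\mathcal{CN}$, and $\gamma_N=\mathcal{CN}(\bm{0},P\bI_N)$. The indicator of $A$ is $\mathbb{I}_A$. Following \cite{liu}, we use the convex nonincreasing function
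\[
\psi(t)=\begin{cases}\log\dfrac{P}{t}-1+\dfrac{t}{P},&0<t<P,\\[4pt] 0,&t\ge P.\end{cases}
\]

\section{System Model}\label{sec:model}

At time $l\in\mathbb{Z}$ the channel has input $\bX_l\in\CC^{B_x}$, and the receiver observes $\bO_l=(\bm{Y}_l,\bm{V}_l)$. This observation consists of the output and the channel state information, and takes values in a standard Borel space. We describe the channel by the joint law $\PP$ of $(\bX_l,\bO_l)_{l\in\mathbb{Z}}$ when the inputs are i.i.d.\ $\mathcal{CN}(\bm{0},P\bI_{B_x})$. The channel is called \emph{stationary} or \emph{ergodic} if this joint process is so. Stationarity is assumed throughout. An IBM channel is the case of i.i.d.\ pairs $(\bX_l,\bO_l)$. We write $T$ for the shift and $\mathcal{J}$ for its invariant $\sigma$-field.

A codeword occupies times $1,\dots,L$ and has $N=LB_x$ symbols. It is sent through the conditional law of $\bO^L$ given $\bX^L$. Thus the channel operates in steady state, and the other times carry independent Gaussian symbols unknown to the receiver.

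\begin{assumption}\label{ass:finite}
The information rate $\mathcal{I}=\sup_L N^{-1}I(\bX^L;\bO^L)$ is finite.
\end{assumption}

Since the inputs are independent, $I(\bX^L;\bO^L)$ is superadditive in $L$. By Fekete's lemma, the supremum is also the limit.

\begin{remark}
Let $\bm{Y}_l=F(T^l\bX,T^l\bm{S})+\bm{N}_l\in\CC^{B_y}$, where the input sequence $\bX$, a stationary state sequence $\bm{S}$, and white Gaussian noise of variance $\sigma^2>0$ are independent. Let $\bm{V}_l$ be a function of $T^l\bm{S}$. Then
\[
I(\bX^L;\bO^L)\le h(\bm{Y}^L)-h(\bm{N}^L)\le LB_y\log\Big(1+\frac{\EE\|F\|^2}{B_y\sigma^2}\Big).
\]
Hence Assumption~\ref{ass:finite} holds whenever the received power is finite. The channel is ergodic if $\bm{S}$ is. This covers fading, phase noise, and nonlinear intersymbol interference of unbounded length.
\end{remark}

The message is uniform on $\mathcal{M}=\{1,\dots,\lceil e^{NR}\rceil\}$, and the codewords are drawn independently from a law $Q$. The \emph{Gaussian ensemble} has $Q=\gamma_N$. The \emph{shell ensemble} has $Q=\gamma_N(\,\cdot\mid\mathcal{S}_N)$, where
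\[
\mathcal{S}_N=\{\bx\in\CC^N:|\|\bx\|^2-NP|\le PN^{3/4}\}.
\]
Chebyshev's inequality gives $\gamma_N(\mathcal{S}_N^c)\le N^{-1/2}$. The shell ensemble therefore amounts to discarding a vanishing fraction of a Gaussian codebook.

The receiver uses the sequence-level Vec-GNNDR
\begin{equation}\label{eq:rule}
\hat m=\arg\min_{m\in\mathcal{M}}d(\bx^L(m),\bo^L),\qquad d(\bx,\bo)=\|\bg_L(\bo)-\ff_L(\bo)\bx\|^2,
\end{equation}
with ties counted as errors. Here $\bg_L(\bo)\in\CC^{r_L}$ and $\ff_L(\bo)\in\CC^{r_L\times N}$ are arbitrary measurable functions. The block-wise rule of \cite{liu} corresponds to a block-diagonal $\ff_L$. The functions may depend on the channel law but not on the realized codebook, since otherwise $\bg_L$ could itself perform maximum-likelihood decoding.

A rate is \emph{achievable} if the ensemble-average error probability tends to zero for some sequence $(\bg_L,\ff_L)$. The suprema of achievable rates for the Gaussian and shell ensembles are denoted by $C_\rG$ and $C_\rS$. With $p(\bx,\bo)=Q\{\bar\bx:d(\bar\bx,\bo)\le d(\bx,\bo)\}$, the probability of correct decoding is
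\begin{equation}\label{eq:pc}
P_c=\EE\big[(1-p(\bX^L,\bO^L))^{|\mathcal{M}|-1}\big]+O(N^{-1/2}).
\end{equation}
The expectation is under $\PP$, and the last term accounts for the total variation distance between $Q$ and $\gamma_N$. We may thus use the stationary law for the transmitted word in both ensembles.

\section{GMI and Optimal Sequence-Level Vec-GNNDR}\label{sec:main}

\subsection{GMI of Long Blocks}

Let $\bmu_L=\EE[\bX^L\mid\bO^L]$ and $\bS_L=\Cov[\bX^L\mid\bO^L]$. Define the mean spectral distribution $\nu_L$ and the mean-squared error $D_L$ by
\[
\int\varphi\,d\nu_L=\frac1N\EE\Tr\varphi(\bS_L),\qquad D_L=\int t\,d\nu_L(t)\le P.
\]
Since $\EE\|\bmu_L\|^2=N(P-D_L)$, we may set
\begin{align}
I^\rG_L&=\frac1N\EE\Big[\Tr\psi(\bS_L)+\frac{\|\bmu_L\|^2}{P}\Big]=\int\psi\,d\nu_L+1-\frac{D_L}{P},\label{eq:ILG}\\
I^\rS_L&=\frac1N\EE\log\det(P\bS_L^{-1})=\int\log\frac Pt\,d\nu_L(t).\label{eq:ILS}
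\end{align}
The bound $\psi(t)+1-t/P\le\log(P/t)$ and the maximum-entropy property of Gaussian laws give $0\le I^\rG_L\le I^\rS_L\le\mathcal{I}$. Under Assumption~\ref{ass:finite}, therefore, $\bS_L\succ0$ almost surely and $\log t$ is $\nu_L$-integrable.

For an IBM channel with $\bS_1\succ0$ almost surely, \cite[Theorem~1]{liu} states that the supremum of the GMI over block-wise metrics is $I^\rG_1$. Written for a block with posterior moments $(\bmu_L,\bS_L)$, the $\varepsilon$-optimal metric of that theorem is, up to a term independent of $\bx$,
\begin{equation}\label{eq:liumetric}
(\bx-\bmu_L)^H\bK_L^\varepsilon(\bx-\bmu_L)-\|\bx\|^2/P.
\end{equation}
The matrix $\bK_L^\varepsilon$ is obtained from $\bS_L$ by replacing each eigenvalue $\lambda<P$ with $1/\lambda$ and each eigenvalue $\lambda\ge P$ with $1/P+\delta$. Here $\delta>0$ solves $\delta\lambda_{\max}(\bS_L)-\log(1+P\delta)=\varepsilon$.

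To describe the limit as $L\to\infty$, let $\bO$ denote the two-sided observation sequence. For $s\ge0$ let $\bU_l=\bX_l+\sqrt{s}\,\bZ_l$, where the $\bZ_l$ are i.i.d.\ $\mathcal{CN}(\bm0,\bI_{B_x})$ and independent of everything else. For each value of $\bO$, define the $B_x\times B_x$ prediction error matrix $\bm{W}_s$ by
\begin{equation}\label{eq:W}
\bm{u}^H\bm{W}_s\bm{u}=\inf_{k\ge1}\ \inf_{\bm{c}_1,\dots,\bm{c}_k\in\CC^{B_x}}\Var\Big[\bm{u}^H\bU_0-\sum_{j=1}^k\bm{c}_j^H\bU_{-j}\,\Big|\,\bO\Big].
\end{equation}

\begin{proposition}\label{prop:limit}
Consider a stationary channel satisfying Assumption~\ref{ass:finite}.
\begin{enumerate}
\item[(i)] The measures $\nu_L$ converge weakly to a probability measure $\nu$ on $(0,\infty)$. Moreover, $D_L$ converges to $D=B_x^{-1}\EE\|\bX_0-\EE[\bX_0\mid\bO]\|^2$, and $\int t\,d\nu\le D\le D_L$.
\item[(ii)] For $\varphi(t)=\log(P/t)$, and for $\varphi=(\psi-\beta)_+$ with $\beta\ge0$, we have $\lim_L\int\varphi\,d\nu_L=\sup_L\int\varphi\,d\nu_L=\int\varphi\,d\nu$.
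\item[(iii)] The measure $\nu$ is determined by
\begin{equation}\label{eq:szego}
\int\log(t+s)\,d\nu(t)=\frac1{B_x}\EE\log\det\bm{W}_s,\qquad s\ge0.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

Identity \eqref{eq:szego} is a conditional version of the Szeg\H{o}--Kolmogorov formula \cite{szego}. We write $I^\rG_\infty$ and $I^\rS_\infty$ for the limits of \eqref{eq:ILG} and \eqref{eq:ILS}. By the proposition, these limits are also the suprema over $L$. The superscript is omitted when a statement applies to both ensembles.

\subsection{Rate-maximizing Vec-GNNDR}

\begin{theorem}\label{thm:main}
Consider a stationary ergodic channel satisfying Assumption~\ref{ass:finite}.
\begin{enumerate}
\item[(i)] For the Gaussian ensemble,
\begin{equation}\label{eq:CG}
C_\rG=I^\rG_\infty=\int\psi\,d\nu+1-\frac DP.
\end{equation}
Every smaller rate is achieved by the metric \eqref{eq:liumetric} with any positive sequence $\varepsilon=\varepsilon_L\to0$.
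\item[(ii)] For the shell ensemble,
\begin{equation}\label{eq:CS}
C_\rS=I^\rS_\infty=\int\log\frac Pt\,d\nu(t)=\frac1{B_x}\EE\log\frac{P^{B_x}}{\det\bm{W}_0}.
\end{equation}
Every smaller rate is achieved by $\ff_L=\bS_L^{-1/2}$ and $\bg_L=\bS_L^{-1/2}\bmu_L$.
\item[(iii)] If the channel is an IBM channel, then $C_\rG=I_1^\rG$ and $C_\rS=I_1^\rS$. Above these rates, the error probability of the respective ensemble tends to one for every sequence $(\bg_L,\ff_L)$.
\end{enumerate}
\end{theorem}

The proof occupies the next two subsections.

\begin{remark}
Subtracting \eqref{eq:CG} from \eqref{eq:CS} gives
\begin{equation}\label{eq:gap}
C_\rS-C_\rG=\int_{t>P}\Big(\frac tP-1-\log\frac tP\Big)d\nu(t)+\frac1P\Big(D-\int t\,d\nu\Big)\in[0,1].
\end{equation}
The first term comes from posterior eigenvalues above $P$. The second comes from a vanishing fraction of eigenvalues that carries a positive fraction of the trace, and it is zero for IBM channels.
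\end{remark}

\begin{remark}
The mechanism behind the gain is known. On the shell, $\|\bx\|^2$ can be added to the metric at negligible cost, as in the LM rate \cite{merhav,scarlett}. This lets a nearest neighbor rule imitate the indefinite quadratic metrics of \cite{rusek} and the Gaussian posterior models of \cite{kramer}. Achievability of $I_1^\rS$ on memoryless channels follows from those ideas. Part (ii) adds the treatment of arbitrary ergodic memory and the converse over all sequence-level metrics.
\end{remark}

\subsection{Achievability}

A \emph{pair} $(\mm,\bK)$ of length $L$ consists of a vector in $\CC^N$ and a positive definite $N\times N$ matrix, both measurable functions of $\bo^L$. Every pair is \emph{admissible} for the shell ensemble. For the Gaussian ensemble, admissibility means $\bK\succeq\bI/P$. The \emph{score} of a pair is the log-likelihood ratio of $\mathcal{CN}(\mm,\bK^{-1})$ to $\gamma_N$:
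\begin{equation}\label{eq:score}
\imath(\bx,\bo)=\log\det(P\bK)-(\bx-\mm)^H\bK(\bx-\mm)+\|\bx\|^2/P,\qquad\int e^{\imath(\bx,\bo)}\,d\gamma_N(\bx)=1.
\end{equation}
Without arguments, $\imath$ stands for $\imath(\bX^L,\bO^L)$. The \emph{optimal pair} is $(\bmu_L,\bK^*)$, where $\bK^*=(\bS_L\wedge P)^{-1}$ for the Gaussian ensemble and $\bK^*=\bS_L^{-1}$ for the shell ensemble. Its score $\imath_L^*$ is integrable, and direct substitution gives $\EE\imath_L^*=NI_L$.

Each admissible pair yields a decoder of the form \eqref{eq:rule}. For the shell ensemble, take $\ff=\bK^{1/2}$ and $\bg=\bK^{1/2}\mm$. Then $d=-\imath+\|\bx\|^2/P$ up to a function of $\bo$.

For the Gaussian ensemble, let $\bm{u}=\bK\mm/\|\bK\mm\|$, except that $\bm{u}=\bm0$ if $\mm=\bm0$ or $\bK\succ\bI/P$. The matrix $\bm{A}=\bK-\bI/P+\bm{u}\bm{u}^H/(NP)$ is positive semidefinite, and its range contains $\bK\mm$. We can therefore choose $\ff$ and $\bg$ with $\ff^H\ff=\bm{A}$ and $\ff^H\bg=\bK\mm$, using at most $\rank(\bK-\bI/P)+1$ rows. Then $d=-\imath+|\bm{u}^H\bx|^2/(NP)$ up to a function of $\bo$. For the pair $(\bmu_L,\bK_L^\varepsilon)$, this is the metric \eqref{eq:liumetric}.

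\begin{lemma}\label{lem:coding}
If a sequence of admissible pairs satisfies $\PP\{\imath_L\ge NR_0\}\to1$, then the associated decoders achieve every rate $R<R_0$.
\end{lemma}
\begin{proof}
Let $\bx\in\mathcal{S}_N$, and let $\bar\bx$ lie in the support of $Q$. In both ensembles, $d(\bar\bx,\bo)\le d(\bx,\bo)$ implies $\imath_L(\bar\bx,\bo)\ge\imath_L(\bx,\bo)-2N^{3/4}$. By \eqref{eq:score} and Markov's inequality,
\[
p(\bx,\bo)\le e^{-\imath_L(\bx,\bo)+2N^{3/4}}/\gamma_N(\mathcal{S}_N).
\]
Thus $|\mathcal{M}|\,p(\bX^L,\bO^L)\to0$ in probability, and \eqref{eq:pc} tends to one.
\end{proof}

We next build pairs whose scores converge. The shift $T^\ell$ need not be ergodic, so we insert single gaps, following Gallager \cite[Sec.~9.8]{gallager}. Fix $\ell$ and put $k=\lfloor(L-\ell)/\ell^2\rfloor$. The \emph{windows} are the sets $\{t+1,\dots,t+\ell\}$ with
\[
t=j(k\ell+1)+i\ell,\qquad 0\le j<\ell,\quad 0\le i<k.
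\]
They are disjoint and cover all but $O(\ell^2)$ of the times $1,\dots,L$.

\begin{lemma}\label{lem:window}
Let $F$ be an integrable function of $(\bX^\ell,\bO^\ell)$. The average of $F$ over the windows converges in $L^1$ to $\EE[F\mid\mathcal{J}]$.
\end{lemma}
\begin{proof}
By the ergodic theorem, $k^{-1}\sum_{i<k}F\circ T^{i\ell}$ converges in $L^1$ to a $T^\ell$-invariant function $F^*$. Since $F^*\circ T^{j(k\ell+1)}=F^*\circ T^j$, stationarity shows that the average over all windows converges to $\ell^{-1}\sum_{j<\ell}F^*\circ T^j$. This function is $T$-invariant and has the same integral as $F$ over every set in $\mathcal{J}$.
\end{proof}

Given an admissible pair of length $\ell$ with integrable score $\imath_\ell$, apply it in every window and use $(\bm0,\bI/P)$ at the remaining times. The resulting block-diagonal \emph{windowed pair} is admissible, and its score is the sum of the window scores. Hence
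\begin{equation}\label{eq:window}
\frac{\imath_L}{N}\longrightarrow\frac{\EE[\imath_\ell\mid\mathcal{J}]}{\ell B_x}\quad\text{in }L^1.
\end{equation}
The next lemma transfers this convergence to the single long block. It says that a score whose mean is nearly optimal is close to the optimal score.

\begin{lemma}[Stability]\label{lem:stable}
For every admissible pair, $\Gamma=\EE[\imath_L^*-\imath\mid\bO^L]$ is nonnegative. There is a universal function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$, such that $\EE\Gamma\le\varepsilon N$ implies $\EE|\imath_L^*-\imath|\le\omega(\varepsilon)N$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:main}]
Given $\varepsilon>0$, choose $\ell$ with $I_\ell>I_\infty-\varepsilon$, and window the optimal pair of length $\ell$. By ergodicity and \eqref{eq:window}, its score satisfies $\imath_L/N\to I_\ell$ in $L^1$. In particular, $\EE[\imath_L^*-\imath_L]\le\varepsilon N$ for large $L$. Lemma~\ref{lem:stable} gives $\limsup_L\EE|\imath_L^*/N-I_\infty|\le\omega(\varepsilon)+\varepsilon$. Letting $\varepsilon\downarrow0$ proves
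\begin{equation}\label{eq:aep}
\imath_L^*/N\longrightarrow I_\infty\quad\text{in }L^1.
\end{equation}
Lemma~\ref{lem:coding} now gives achievability in part (ii).

For part (i), consider the pair $(\bmu_L,\bK_L^{\varepsilon_L})$. Summing over the eigenvalues $\lambda\ge P$ of $\bS_L$, we get
\[
\Gamma=\sum_{\lambda\ge P}\big(\delta\lambda-\log(1+P\delta)\big)\le\varepsilon_LN.
\]
By Lemma~\ref{lem:stable} and \eqref{eq:aep}, its normalized score also converges to $I_\infty^\rG$, and Lemma~\ref{lem:coding} applies.
\end{proof}

\subsection{Converse}

The following proposition does not use ergodicity, and it allows for the rank constraint of Section~\ref{sec:rank}.

\begin{proposition}\label{prop:converse}
Consider a stationary channel satisfying Assumption~\ref{ass:finite} and any sequence $(\bg_L,\ff_L)$. For the shell ensemble, put $\varphi(t)=\log(P/t)$. For the Gaussian ensemble, suppose that $\rank\ff_L\le\rho N$ with $0<\rho\le1$, fix $\beta\ge0$, and put
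\[
\varphi(t)=(\psi(t)-\beta)_++\beta\rho+1-t/P.
\]
Let $\Phi=\lim_L\int\varphi\,d\nu_L$. If $R>\Phi$, then $\limsup_LP_c<1$. If the channel is moreover an IBM channel, then $P_c\to0$.
\end{proposition}

\begin{proof}
In both cases $\Phi\ge0$ and $\varphi$ is convex, with right derivative satisfying
\begin{equation}\label{eq:slope}
0\le-\varphi'(t)\le1/t+1/P.
\end{equation}
Within this proof we drop the superscript $L$ on $\bX,\bO,\bU,\bZ$.

\emph{Step 1: a small ellipsoid.} Fix $R'\in(\Phi,R)$ and define
\[
A=\big\{|\|\bX\|^2-NP|\le\tfrac12PN^{3/4},\ \ p(\bX,\bO)\le e^{-NR'}\big\}.
\]
The first condition holds with probability tending to one. When the second fails, the integrand in \eqref{eq:pc} is at most $\exp(-(e^{NR}-1)e^{-NR'})\to0$. Hence
\begin{equation}\label{eq:PA}
P_c\le\PP(A)+o(1).
\end{equation}
Let $\alpha(\bo)=\PP(A\mid\bO=\bo)$. Where $\alpha>0$, let $\mm_A$ and $\bS_A$ be the mean and covariance of $\bX$ given $\bO=\bo$ and $A$. Then
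\begin{equation}\label{eq:energy}
\big|\|\mm_A\|^2+\Tr\bS_A-NP\big|\le\tfrac12PN^{3/4}.
\end{equation}
Assumption~\ref{ass:finite} makes the posterior absolutely continuous, so $\bS_A\succ0$ for almost every such $\bo$.

Fix such an $\bo$ and omit it from the notation. Given $A$, the mean of $d(\bX)$ is $d(\mm_A)+\Tr(\ff\bS_A\ff^H)$. Some $\bx$ with $p(\bx,\bo)\le e^{-NR'}$ has a metric at least this large. By the definition of $p$,
\begin{equation}\label{eq:ellipsoid}
Q\big\{\bx:d(\bx)\le d(\mm_A)+\Tr(\ff\bS_A\ff^H)\big\}\le e^{-NR'}.
\end{equation}

\emph{Step 2: the measure of the ellipsoid.} We claim that, with the constant $c_0$ of Lemma~\ref{lem:volume} in Appendix~\ref{app:aux},
\begin{equation}\label{eq:pointwise}
NR'\le\Tr\varphi(\bS_A)+(c_0+1)N^{3/4}.
\end{equation}
For the shell ensemble, apply that lemma to $(\mm_A,\bS_A)$. By \eqref{eq:energy}, the set in the lemma lies in $\mathcal{S}_N$, where $Q\ge\gamma_N$. Comparison with \eqref{eq:ellipsoid} gives \eqref{eq:pointwise}.

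For the Gaussian ensemble, let the columns of $\bm{E}$ be an orthonormal basis of the range of $\ff^H$. Put
\[
\bm{C}=\bm{E}^H\bS_A\bm{E},\qquad\bS'=\bm{E}(\bm{C}\wedge P)\bm{E}^H+P(\bI-\bm{E}\bm{E}^H).
\]
Then $\Tr(\ff\bS'\ff^H)\le\Tr(\ff\bS_A\ff^H)$ and $\|\mm_A\|^2+\Tr\bS'\le3NP$. Lemma~\ref{lem:volume}, applied to $(\mm_A,\bS')$, and \eqref{eq:ellipsoid} give
\[
NR'\le\Tr\psi(\bm{C})+\|\mm_A\|^2/P+c_0N^{3/4}.
\]
The matrix $\bm{C}$ has at most $\rho N$ rows, and $(\psi-\beta)_+$ is convex and nonnegative. Lemma~\ref{lem:trace}(a) therefore gives $\Tr\psi(\bm{C})\le\beta\rho N+\Tr(\psi-\beta)_+(\bS_A)$. Eliminating $\|\mm_A\|^2$ by \eqref{eq:energy} proves \eqref{eq:pointwise}.

\emph{Step 3: small eigenvalues.} Fix $s>0$. By \eqref{eq:slope},
\begin{equation}\label{eq:split}
\Tr\varphi(\bS_A)\le\Tr\varphi(\bS_A+s\bI)+\log\det(\bI+s\bS_A^{-1})+Ns/P.
\end{equation}
Recall that $\bU=\bX+\sqrt s\,\bZ$. Given $\bO=\bo$ and $A$, the vector $\bZ$ is still standard Gaussian and independent of $\bX$. Its best affine estimate from $\bU$ has error covariance $(\bI+s\bS_A^{-1})^{-1}$. The maximum-entropy bound then gives the worst-noise inequality (see \cite{diggavi})
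\[
I(\bZ;\bU\mid\bO=\bo,A)\ge\log\det(\bI+s\bS_A^{-1}).
\]
Averaging, and using $I(\bZ;\bU\mid\bO)=h(\bU\mid\bO)-h(\bX\mid\bO)$, we obtain
\begin{align*}
\EE\big[\alpha\log\det(\bI+s\bS_A^{-1})\big]&\le I(\bZ;\bU\mid\bO,\mathbb{I}_A)\le I(\bZ;\bU\mid\bO)+\log2\\
&=N\log(1+s/P)+I(\bX;\bO)-I(\bU;\bO)+\log2.
\end{align*}
The $\bU_l$ are i.i.d., so $N^{-1}I(\bU;\bO)$ converges to its supremum $\mathcal{I}_s\le\mathcal{I}$ by superadditivity. For each fixed $L$, lower semicontinuity of mutual information gives $\liminf_{s\downarrow0}\mathcal{I}_s\ge N^{-1}I(\bX;\bO)$. Thus $\mathcal{I}_s\to\mathcal{I}$ as $s\downarrow0$. Because $\mathcal{I}$ is finite,
\begin{equation}\label{eq:small}
\limsup_L\frac1N\EE\big[\alpha\log\det(\bI+s\bS_A^{-1})\big]\le\eta(s):=\log\Big(1+\frac sP\Big)+\mathcal{I}-\mathcal{I}_s,\qquad\lim_{s\downarrow0}\eta(s)=0.
\end{equation}

\emph{Step 4: removing the conditioning on $A$.} Let $\bM=-\varphi'(\bS_A+s\bI)$, and set $\bM=\bm0$ and $\mm_A=\bm0$ where $\alpha=0$. Then $\bm0\preceq\bM\preceq\kappa\bI$ with $\kappa=1/s+1/P$. Define
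\[
q=(\bX-\mm_A)^H\bM(\bX-\mm_A),\qquad\Lambda=\Tr\varphi(\bS_L+s\bI),\qquad\Xi=\Lambda+\EE[q\mid\bO]-q.
\]
We have $\EE[q\mid\bo]\ge\Tr(\bM\bS_L)$ and $\EE[q\mid\bo,A]=\Tr(\bM\bS_A)$. By Lemma~\ref{lem:trace}(b),
\[
\Tr\varphi(\bS_A+s\bI)\le\Lambda+\Tr\big(\bM(\bS_L-\bS_A)\big)\le\EE[\Xi\mid\bo,A].
\]
Also $\EE\Xi=\EE\Lambda\le N\int\varphi\,d\nu_L$. Multiplying by $\alpha$, averaging, and applying the Cauchy--Schwarz inequality to $\Cov(\mathbb{I}_A,\Xi)$, we get
\[
\EE\big[\alpha\Tr\varphi(\bS_A+s\bI)\big]\le\EE[\mathbb{I}_A\Xi]\le\PP(A)N\int\varphi\,d\nu_L+\sqrt{\PP(A^c)\Var\Xi}.
\]
Together with \eqref{eq:pointwise}--\eqref{eq:small}, this yields, for fixed $s$ and $L\to\infty$,
\begin{equation}\label{eq:master}
\PP(A)(R'-\Phi)\le\eta(s)+\frac sP+\frac1N\sqrt{\PP(A^c)\Var\Xi}+o(1).
\end{equation}

\emph{Step 5: conclusion.} We have $|\Lambda|\le N|\varphi(s)|+\kappa\EE[\|\bX\|^2\mid\bO]$ and $0\le q\le2\kappa(\|\bX\|^2+2NP)$. Hence $\Var\Xi=O(N^2)$. Choose $s$ with $\eta(s)+s/P<R'-\Phi$. Then \eqref{eq:master} prevents $\PP(A)$ from tending to one along any subsequence, and \eqref{eq:PA} gives $\limsup P_c<1$.

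For an IBM channel, Appendix~\ref{app:variance} shows that $\Var\Xi=O(N^{3/2})$ for each fixed $s$. Letting $L\to\infty$ and then $s\downarrow0$ in \eqref{eq:master} gives $\PP(A)\to0$, so $P_c\to0$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:converse} with $\rho=1$ and $\beta=0$ gives $C_\rG\le I_\infty^\rG$ and $C_\rS\le I_\infty^\rS$, as well as the strong converses in part (iii). The expressions in \eqref{eq:CG} and \eqref{eq:CS} come from Proposition~\ref{prop:limit}. For an IBM channel, $\bS_L$ is block diagonal with i.i.d.\ blocks, so $\nu_L=\nu_1$ and $I_L=I_1$ for all $L$.
\end{proof}

\subsection{Nonergodic Channels}

Without ergodicity, one metric must serve all ergodic components, which the receiver may be unable to identify. Let $\mathcal{W}$ be the set of bounded $\mathcal{J}$-measurable functions $w\ge0$ with $\EE w=1$, and let $d\PP_w=w\,d\PP$.

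Each $\PP_w$ is again a stationary channel satisfying Assumption~\ref{ass:finite}. Indeed, the conditional mean of $w$ given the entire input is an invariant function of an i.i.d.\ sequence. It therefore equals one, and the input law is unchanged. Next, introduce a binary variable $J$ that equals one with probability $w/\|w\|_\infty$ given the process. The law given $J=1$ is $\PP_w$, and $I(\bX^L;\bO^L\mid J)\le I(\bX^L;\bO^L)+\log2$. So the information rate of $\PP_w$ is at most $\|w\|_\infty\mathcal{I}$. We write $I_L(w)$ and $I_\infty(w)$ for the quantities computed under $\PP_w$.

\begin{theorem}\label{thm:nonergodic}
For every stationary channel satisfying Assumption~\ref{ass:finite},
\[
C_\rG=\inf_{w\in\mathcal{W}}I^\rG_\infty(w),\qquad C_\rS=\inf_{w\in\mathcal{W}}I^\rS_\infty(w).
\]
\end{theorem}
\begin{proof}
Since $w$ is bounded, \eqref{eq:pc} shows that decoders with $P_c\to1$ under $\PP$ also have $P_c\to1$ under $\PP_w$. Proposition~\ref{prop:converse} gives the upper bounds.

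For achievability, fix either ensemble. Let $\mathcal{K}$ be the set of $r\in L^1(\mathcal{J})$ for which some sequence of admissible pairs satisfies $\EE(r-\imath_L/N)_+\to0$. This set contains zero and is preserved when $r$ is decreased. It is closed by a diagonal argument. It is convex because two sequences of pairs can be used on two consecutive parts of the codeword: the scores add, and shifts leave the elements of $L^1(\mathcal{J})$ unchanged.

Suppose that the constant $R_0=\inf_wI_\infty(w)$ is not in $\mathcal{K}$. The Hahn--Banach theorem gives a bounded $\mathcal{J}$-measurable $w$ with
\begin{equation}\label{eq:separate}
\sup_{r\in\mathcal{K}}\EE[wr]<R_0\,\EE w.
\end{equation}
Since elements of $\mathcal{K}$ can be decreased freely, $w\ge0$. The inequality is strict, so $w\ne0$, and we may normalize it to lie in $\mathcal{W}$.

Take the optimal pair of length $\ell$ under $\PP_w$. Replace it by $(\bm0,\bI/P)$ wherever it is undefined or $\|\mm\|+\|\bK\|+\|\bK^{-1}\|>n$. The new score $\imath_\ell$ is $\PP$-integrable. By \eqref{eq:window}, $r=\EE[\imath_\ell\mid\mathcal{J}]/(\ell B_x)$ belongs to $\mathcal{K}$. Dominated convergence under $\PP_w$ gives $\EE[wr]=\EE[w\imath_\ell]/(\ell B_x)\to I_\ell(w)$ as $n\to\infty$. Since $\ell$ is arbitrary, the left side of \eqref{eq:separate} is at least $I_\infty(w)\ge R_0$, a contradiction. Hence $R_0\in\mathcal{K}$, and Lemma~\ref{lem:coding} shows that every smaller rate is achievable.
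\end{proof}

\section{Vec-GNNDR with Restricted Dimension}\label{sec:rank}

Let $C_\rG(\rho)$ be the supremum of achievable rates for the Gaussian ensemble when the processed output in \eqref{eq:rule} has dimension $r_L\le\rho N$. Let $\lambda(u)=\inf\{t:\nu([0,t])\ge u\}$, $0<u<1$, be the quantile function of $\nu$.

\begin{theorem}\label{thm:rank}
For a stationary ergodic channel satisfying Assumption~\ref{ass:finite} and $0<\rho\le1$,
\begin{equation}\label{eq:rank}
C_\rG(\rho)=1-\frac DP+\int_0^\rho\psi(\lambda(u))\,du.
\end{equation}
If the channel is an IBM channel, the error probability of every such decoder sequence tends to one at all larger rates.
\end{theorem}
\begin{proof}
The case $\rho=1$ is Theorem~\ref{thm:main}, so let $\rho<1$. For the converse, apply Proposition~\ref{prop:converse} with $\beta=\psi(\lambda(\rho))$. Since $\psi\circ\lambda$ is nonincreasing,
\[
\beta\rho+\int(\psi-\beta)_+\,d\nu=\int_0^\rho\psi(\lambda(u))\,du.
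\]
By Proposition~\ref{prop:limit}, $\Phi$ is then the right side of \eqref{eq:rank}.

For achievability, fix $\ell$ and $0<\rho'<\rho$. Let $\lambda_\ell$ be the quantile function of $\nu_\ell$, and put $\tau=\lambda_\ell(\rho')$. For $\Omega=[0,\tau)$ or $\Omega=[0,\tau]$, form a pair $(\bmu_\ell,\bK)$ by replacing each eigenvalue $t$ of $\bS_\ell$ with $1/(t\wedge P)$ if $t\in\Omega$, and with $1/P$ otherwise. This pair is admissible and satisfies
\[
\frac{\EE\imath_\ell}{\ell B_x}=1-\frac{D_\ell}P+\int_\Omega\psi\,d\nu_\ell,\qquad\frac{\EE\rank(\bK-\bI/P)}{\ell B_x}\le\nu_\ell(\Omega).
\]
We have $\nu_\ell([0,\tau))\le\rho'\le\nu_\ell([0,\tau])$. Window the two pairs on two consecutive parts of the codeword, in proportions for which the average of $\nu_\ell(\Omega)$ is $\rho'$. Lemma~\ref{lem:window}, applied to the score, gives
\[
\frac{\imath_L}N\longrightarrow1-\frac{D_\ell}P+\int_0^{\rho'}\psi(\lambda_\ell(u))\,du\quad\text{in }L^1.
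\]
Applied to the rank, the same lemma shows that the associated decoder needs at most $\rho N$ rows with probability tending to one. On the remaining event set $\ff_L$ and $\bg_L$ to zero. By Lemma~\ref{lem:coding}, all rates below the displayed limit are achievable.

Weak convergence gives $\lambda_\ell(u)\to\lambda(u)$ for almost every $u$. Let $\ell\to\infty$ using Fatou's lemma, and then let $\rho'\uparrow\rho$.
\end{proof}

The contribution $1-D/P$ of the posterior mean costs only one coordinate per codeword. The remaining coordinates are best spent on the directions of smallest posterior variance.

\section{Case Study}\label{sec:cases}

In this section the additive noise has variance $\sigma^2$, and we write $\snr=P/\sigma^2$ and $a=P/(P+\sigma^2)$.

\subsection{Block noncoherent AWGN channel}

Let $\bm{Y}_l=e^{i\theta_l}\bX_l+\bm{N}_l$ with i.i.d.\ uniform phases. As computed in \cite{liu}, $\bmu_1=\bm0$ and $\bS_1=P(1-a)\bI+a^2\bm{Y}_1\bm{Y}_1^H$, and $I_1^\rG$ tends to $\log(1+\snr)-a$ as $B_x\to\infty$. By Theorem~\ref{thm:main}(iii), no choice of sequence-level functions in \eqref{eq:rule} removes this loss for the Gaussian ensemble. For the shell ensemble,
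\[
C_\rS=\log(1+\snr)-\frac1{B_x}\EE\log\Big(1+\snr\frac{\|\bm{Y}_1\|^2}{P+\sigma^2}\Big)\ge\log(1+\snr)-\frac{\log(1+B_x\snr)}{B_x}.
\]
The largest eigenvalue of $\bS_1$ is unbounded, so \eqref{eq:gap} gives $C_\rS>I_1^\rG$ for every $B_x$. As $B_x\to\infty$, the rate $C_\rS$ tends to the coherent capacity $\log(1+\snr)$.

\subsection{Phase noise channel without resets}

Let $B_x=1$ and $Y_l=e^{i\phi_l}X_l+N_l$, where $\phi_l$ is a stationary random walk on the circle with $\mathcal{N}(0,c^2)$ increments and $c>0$. This channel is ergodic, and its memory spans the whole codeword.

The output sequence is independent of the phases. Given both, the $X_l$ are independent with laws $\mathcal{CN}(ae^{-i\phi_l}Y_l,P(1-a))$. Hence $\bmu_L=\bm0$ and
\[
\bS_L=P(1-a)\bI+a^2\operatorname{diag}(Y^L)\,\bm{R}\,\operatorname{diag}(Y^L)^H,\qquad R_{jk}=b^{|j-k|},\quad b=e^{-c^2/2}.
\]
The variables $E_l=|Y_l|^2/(P+\sigma^2)$ are i.i.d.\ exponential with mean one. Up to a diagonal unitary conjugation, $\bS_L/(P(1-a))$ is the covariance of a unit-variance first-order autoregression, observed with gains $\sqrt{\snr E_l}$ in unit white noise. By the Kalman recursion, its determinant is $\prod_l(1+\snr E_l\pi_l)$, where
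\[
\pi_1=1,\qquad\pi_{l+1}=1-b^2+\frac{b^2\pi_l}{1+\snr E_l\pi_l}.
\]
The update is increasing in $\pi_l$ and maps $[0,1]$ into $[1-b^2,1]$. So $\pi_l$ decreases stochastically to a limit law. If $\pi_\infty$ has this law and $E$ is an independent unit exponential variable, then
\[
C_\rS=\log(1+\snr)-\EE\log(1+\snr E\pi_\infty),\qquad C_\rS-1\le C_\rG\le C_\rS.
\]
Since $0\le\pi_{l+1}-(1-b^2)\le1/(\snr E_l)$, dominated convergence gives
\[
\lim_{\snr\to\infty}C_\rS=\gamma_{\mathrm{E}}+\log\frac1{1-e^{-c^2}},
\]
where $\gamma_{\mathrm{E}}$ is Euler's constant. For $c=0.1$ this is about $5.19$ nats. The element-wise GNNDR sees a uniform phase in each symbol, and its GMI saturates at about $0.43$ nats \cite{liu}.

\subsection{The finiteness assumption cannot be omitted}

Consider a scalar memoryless channel whose side information $V$ is uniform on $(0,1)$. With probability $1-V$ the output is $Y=X$. Otherwise $Y$ is an independent $\mathcal{CN}(0,P)$ variable. The posterior variance is at least $VP>0$, so \cite[Theorem~1]{liu} applies, and
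\[
I_L^\rG\le I_L^\rS\le\EE\log(1/V)=1\quad\text{for every }L.
\]
Now let the decoder use only $|y_l-x_l|^2$ at the time $l$ with the smallest $V_l$. It is almost surely correct whenever $Y_l=X_l$. Its error probability is therefore at most $\EE\min_lV_l=1/(L+1)$ at every rate. Thus $C_\rG=C_\rS=\infty$, and the converses fail without Assumption~\ref{ass:finite}.

\subsection{Memory can destroy the strong converse}

Let $B_x=1$, and let $\theta$ be a fair bit unknown to the receiver. Put $Y_l=X_l+N_l$ when $l\equiv\theta\pmod2$. At the other times let $Y_l$ be an independent $\mathcal{CN}(0,P+\sigma^2)$ variable. This channel is stationary and ergodic and satisfies Assumption~\ref{ass:finite}. The output is independent of $\theta$, and the law of total covariance gives
\[
\bS_L=P(1-a/2)\bI+\bm{v}\bm{v}^H,\qquad v_l=(-1)^laY_l/2.
\]
So $\nu$ is the point mass at $P(1-a/2)$, whereas $D=P(1-a/4)$. Theorem~\ref{thm:main} gives
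\[
C_\rS=-\log(1-a/2),\qquad C_\rG=C_\rS-a/4.
\]
Here the entire gap comes from the second term of \eqref{eq:gap}.

Ordinary nearest neighbor decoding on the even times succeeds with probability tending to $1/2$ at every positive rate below $\frac12\log(1+\snr)=-\frac12\log(1-a)$. This threshold exceeds $C_\rS$, because $(1-a/2)^2>1-a$. The strong converse therefore does not extend to all ergodic channels.

\section{Conclusion and further work}\label{sec:conclusion}

For stationary ergodic channels with finite information rate under white Gaussian input, the long-block limit of the GMI in \cite{liu} is the exact rate of the Gaussian ensemble under sequence-level Vec-GNNDR. The same method gives the exact rates for the shell ensemble, for nonergodic stationary channels, and for reduced total dimension.

Several questions remain. Theorem~\ref{thm:rank} limits the dimension over the whole codeword, and does not solve the version of the problem in \cite{liu} in which each short block has its own limit. We have not treated reduced dimension for the shell ensemble or for nonergodic channels. The last example shows that, with memory, the largest rate can depend on the permitted error probability, and a formula for this dependence would be of interest.

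\appendices

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Peierls and Klein inequalities; see \cite{carlen}]\label{lem:trace}
Let $\varphi$ be convex on an open interval containing the spectra of the Hermitian matrices $\bm{A}$ and $\bm{B}$, and let $\varphi'$ be its right derivative.
\begin{enumerate}
\item[(a)] If $\bm{A}_{11}$ and $\bm{A}_{22}$ are the compressions of $\bm{A}$ to a subspace and its orthogonal complement, then $\Tr\varphi(\bm{A})\ge\Tr\varphi(\bm{A}_{11})+\Tr\varphi(\bm{A}_{22})$.
\item[(b)] $\Tr\varphi(\bm{B})\ge\Tr\varphi(\bm{A})+\Tr(\varphi'(\bm{A})(\bm{B}-\bm{A}))$. Consequently $\Tr\varphi$ is convex, and it is nonincreasing in the semidefinite order if $\varphi$ is nonincreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
Jensen's inequality gives $\bm{u}^H\varphi(\bm{A})\bm{u}\ge\varphi(\bm{u}^H\bm{A}\bm{u})$ for unit vectors $\bm{u}$. Summing over eigenbases of the two compressions proves (a). If $\bm{u}$ is a unit eigenvector of $\bm{A}$ with eigenvalue $t$, then $\bm{u}^H\varphi(\bm{B})\bm{u}\ge\varphi(t)+\varphi'(t)(\bm{u}^H\bm{B}\bm{u}-t)$. Summing over an eigenbasis proves (b).
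\end{proof}

The next bound is uniform over all metrics, however badly conditioned. Its last step uses a reflection to control a linear term; a similar device appears in \cite{elkayam}.

\begin{lemma}[Gaussian measure of an ellipsoid in a shell]\label{lem:volume}
There is an absolute constant $c_0$ with the following property. Let $d(\bx)=\|\bg-\ff\bx\|^2$ on $\CC^N$. Let $\mm\in\CC^N$ and $\bS\succ0$ satisfy $E_0:=\|\mm\|^2+\Tr\bS\le3NP$. Then
\begin{multline*}
-\log\gamma_N\Big\{\bx:d(\bx)\le d(\mm)+\Tr(\ff\bS\ff^H),\ \ |\|\bx\|^2-E_0|\le\tfrac12PN^{3/4}\Big\}\\
\le\log\det(P\bS^{-1})+\frac{E_0}P-N+c_0N^{3/4}.
\end{multline*}
\end{lemma}
\begin{proof}
By scaling and a unitary change of coordinates, assume $P=1$ and $\ff^H\ff=\operatorname{diag}(a_i)$. Let $s_i\in(0,3N]$ be the diagonal entries of $\bS$, and put $\zeta=N^{-1/4}/30$. Group the indices according to which of the intervals $(0,\zeta]$ and $(\zeta(1+\zeta)^{j-1},\zeta(1+\zeta)^j]$, $j\ge1$, contains $s_i$. There are $n_0=O(N^{1/4}\log(N+1))$ nonempty groups.

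For a group of size $n$, the set $\{\bxi\in\CC^n:(1-\zeta)n\le\|\bxi\|^2\le n\}$ has volume
\[
(1-(1-\zeta)^n)\frac{(\pi n)^n}{n!}\ge\frac{\zeta(\pi e)^n}{e\sqrt n}.
\]
With sums restricted to the group, the average of $\sum a_is_i|\xi_i|^2$ over the $n$ cyclic shifts of $\bxi$ is at most $\sum a_is_i$. Therefore at least a fraction $1/n$ of the set satisfies $\sum a_is_i|\xi_i|^2\le\sum a_is_i$.

Take the product of these subsets over all groups, and let $\mathcal{Z}$ be its image under $z_i=\sqrt{s_i}\,\xi_i$. Hadamard's inequality $\prod s_i\ge\det\bS$ gives
\[
\operatorname{vol}\mathcal{Z}\ge(\pi e)^N\det\bS\,\Big(\frac{\zeta}{eN^{3/2}}\Big)^{n_0}.
\]
Every $\bm{z}\in\mathcal{Z}$ satisfies $\|\ff\bm{z}\|^2\le\Tr(\ff\bS\ff^H)$. On the group with $s_i\le\zeta$, both $\sum s_i|\xi_i|^2$ and $\sum s_i$ lie in $[0,\zeta N]$. On each other group they differ by at most $2\zeta\sum s_i$. Hence $|\|\bm{z}\|^2-\Tr\bS|\le7\zeta N$. In particular, $\|\bm{z}\|^2\le4N$ and $|\mm^H\bm{z}|\le4N$.

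The set $\mathcal{Z}$ is invariant under $\bm{z}\mapsto e^{i\theta}\bm{z}$. On each orbit, at least a fraction $2\zeta/\pi$ of the points satisfy $|\Re(\mm^H\bm{z})|\le4\zeta N$. This condition is preserved by $\bm{z}\mapsto-\bm{z}$, so at least half of those points also satisfy $\Re((\bg-\ff\mm)^H\ff\bm{z})\ge0$. For such $\bm{z}$, the point $\bx=\mm+\bm{z}$ has
\[
d(\bx)\le d(\mm)+\Tr(\ff\bS\ff^H),\qquad|\|\bx\|^2-E_0|\le15\zeta N=\tfrac12N^{3/4}.
\]
These points occupy volume at least $(\zeta/\pi)\operatorname{vol}\mathcal{Z}$, and the Gaussian density on them is at least $\pi^{-N}\exp(-E_0-N^{3/4}/2)$. Since $n_0\log(eN^{3/2}/\zeta)+\log(\pi/\zeta)=O(N^{3/4})$, the claim follows.
\end{proof}

\section{Proof for Proposition~\ref{prop:limit} (Limiting spectrum)}\label{app:limit}

Let $\varphi$ be convex and nonincreasing on an open interval containing $[0,\infty)$. Split $\bS_{L+L'}$ into diagonal blocks $\bm{A}_{11}$ and $\bm{A}_{22}$ for the first $L$ and the last $L'$ times. The law of total covariance gives $\EE[\bm{A}_{11}\mid\bO^L]\preceq\bS_L$. By Jensen's inequality and Lemma~\ref{lem:trace}(b), $\EE\Tr\varphi(\bm{A}_{11})\ge\EE\Tr\varphi(\bS_L)$. The same argument applies to $\bm{A}_{22}$ by stationarity. Lemma~\ref{lem:trace}(a) now shows that $\EE\Tr\varphi(\bS_L)$ is superadditive in $L$. Hence $\int\varphi\,d\nu_L$ converges to its supremum.

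\emph{(i)} The measures $\nu_L$ are tight because their means are at most $P$. Taking $\varphi(t)=e^{-st}$ shows that their Laplace transforms converge. They therefore converge weakly to a probability measure $\nu$ on $[0,\infty)$. The formula for $\lim D_L$ and the bound $D\le D_L$ follow from stationarity and $L^2$ martingale convergence, applied to each term of
\[
D_L=\frac1N\sum_{l=1}^L\EE\|\bX_l-\EE[\bX_l\mid\bO^L]\|^2.
\]
Fatou's lemma gives $\int t\,d\nu\le D$. That $\nu(\{0\})=0$ is shown next.

\emph{(ii)} For either choice of $\varphi$ and $s>0$, the function $\varphi(t+s)$ is continuous on $[0,\infty)$ and is $o(t)$ at infinity. It is thus uniformly integrable under the $\nu_L$, and
\[
\sup_L\int\varphi(t+s)\,d\nu_L=\lim_L\int\varphi(t+s)\,d\nu_L=\int\varphi(t+s)\,d\nu.
\]
As $s\downarrow0$, $\varphi(t+s)$ increases to $\varphi(t)$, where $\varphi(0)=\infty$. Monotone convergence and an exchange of suprema give $\sup_L\int\varphi\,d\nu_L=\int\varphi\,d\nu$. Superadditivity is preserved as $s\downarrow0$, so the supremum is a limit. In particular $\int\log(P/t)\,d\nu\le\mathcal{I}<\infty$, which forces $\nu(\{0\})=0$.

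\emph{(iii)} Let $s>0$. For a $\sigma$-field $\mathcal{F}\subseteq\sigma(\bO)$, take the Schur complement of $\Cov[(\bU_{-k},\dots,\bU_0)\mid\mathcal{F}]$ that eliminates the first $k$ blocks. Let $v(k,\mathcal{F})$ be the expectation of its log-determinant. This decreases with $k$. It also decreases as $\mathcal{F}$ grows, by the law of total covariance and because the log-determinant of a Schur complement is concave and nondecreasing in the matrix. Block Cholesky factorization and stationarity give
\begin{equation}\label{eq:cholesky}
\EE\log\det(\bS_L+s\bI)=\sum_{l=1}^Lv\big(l-1,\sigma(\bO_{1-l},\dots,\bO_{L-l})\big).
\end{equation}
Each log-determinant defining $v$ lies between $B_x\log s$ and $\EE[\|\bU_0\|^2\mid\mathcal{F}]$, so the family is uniformly integrable. Martingale convergence gives $v(k,\sigma(\bO_{-n},\dots,\bO_n))\to v(k,\sigma(\bO))$ as $n\to\infty$. For $\mathcal{F}=\sigma(\bO)$, the Schur complements represent the inner infimum in \eqref{eq:W}, so $v(k,\sigma(\bO))\downarrow\EE\log\det\bm{W}_s$ as $k\to\infty$.

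Thus every term of \eqref{eq:cholesky} is at least $\EE\log\det\bm{W}_s$. The terms are uniformly bounded, and for any $\varepsilon>0$ all but a bounded number of them are within $\varepsilon$ of this value. Dividing by $N$ proves \eqref{eq:szego} for $s>0$.

The variance in \eqref{eq:W} exceeds its value at $s=0$ by $s(\|\bm{u}\|^2+\sum_j\|\bm{c}_j\|^2)$. Hence $\bm{W}_s\downarrow\bm{W}_0$ as $s\downarrow0$, and monotone convergence gives the case $s=0$. Finally, the derivative of \eqref{eq:szego} in $s>0$ is the Stieltjes transform of $\nu$, which determines $\nu$. \hfill$\square$

\section{Proof for Lemma~\ref{lem:stable} (Stability)}\label{app:stable}

Condition on $\bO^L$; expectations are conditional until the last paragraph. Put
\[
\bxi=(\bK^*)^{1/2}(\bX^L-\bmu_L),\qquad\bm{v}=(\bK^*)^{1/2}(\bmu_L-\mm),\qquad\tilde\bK=(\bK^*)^{-1/2}\bK(\bK^*)^{-1/2}=\bI+\bm\Delta.
\]
The vector $\bxi$ has mean zero and covariance $\bI+\bm{F}$, where $\bm{F}=(\bS_L/P-\bI)_+$ for the Gaussian ensemble and $\bm{F}=\bm0$ for the shell ensemble. From \eqref{eq:score},
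\begin{align}
\imath_L^*-\imath&=-\log\det\tilde\bK+\bxi^H\bm\Delta\bxi+2\Re(\bm{v}^H\tilde\bK\bxi)+\bm{v}^H\tilde\bK\bm{v},\label{eq:diff}\\
\Gamma&=\big(\Tr\bm\Delta-\log\det\tilde\bK\big)+\Tr(\bm\Delta\bm{F})+\bm{v}^H\tilde\bK\bm{v}.\label{eq:Gamma}
\end{align}
Let $\bm\Pi$ be the orthogonal projection onto the range of $\bm{F}$. Put $\tilde{\bm{A}}=\tilde\bK-(\bK^*)^{-1}/P$ for the Gaussian ensemble and $\tilde{\bm{A}}=\tilde\bK$ for the shell ensemble. Admissibility gives $\bm0\preceq\tilde{\bm{A}}\preceq\tilde\bK$. Since $(\bK^*)^{-1}\bm\Pi=P\bm\Pi$, we also have $\tilde{\bm{A}}\bm\Pi=\bm\Delta\bm\Pi$. In particular $\Tr(\bm\Delta\bm{F})=\Tr(\tilde{\bm{A}}\bm{F})\ge0$. All three terms of \eqref{eq:Gamma} are therefore nonnegative, and each is at most $\Gamma$.

For every $\delta>0$ there is a finite $c_\delta$ such that $|t-1|+|\log t|\le\delta+c_\delta(t-1-\log t)$ for all $t>0$. Summing over the eigenvalues of $\tilde\bK$ gives
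\begin{equation}\label{eq:Theta}
\Theta:=\Tr|\bm\Delta|+|\log\det\tilde\bK|\le\delta N+c_\delta\Gamma.
\end{equation}
Write $\bxi_2=\bm\Pi\bxi$ and $\bxi_1=\bxi-\bxi_2$, with covariances $\bm\Pi+\bm{F}$ and $\bI-\bm\Pi$. The Cauchy--Schwarz inequality for the forms $\tilde{\bm{A}}$ and $\tilde\bK$ gives the last two of the following bounds:
\begin{align*}
\EE|\bxi_1^H\bm\Delta\bxi_1|&\le\Tr|\bm\Delta|\le\Theta,\\
\EE|\bxi_2^H\bm\Delta\bxi_2|&=\EE[\bxi_2^H\tilde{\bm{A}}\bxi_2]=\Tr(\bm\Delta(\bm\Pi+\bm{F}))\le\Theta+\Gamma,\\
\EE|\bxi_1^H\bm\Delta\bxi_2|&=\EE|\bxi_1^H\tilde{\bm{A}}\bxi_2|\le\sqrt{(N+\Theta)(\Theta+\Gamma)},\\
\EE|\bm{v}^H\tilde\bK\bxi|&\le\sqrt{\Gamma\,\Tr(\tilde\bK(\bI+\bm{F}))}\le\sqrt{\Gamma(N+\Theta+\Gamma+\Tr\bS_L/P)}.
\end{align*}

Now average over $\bO^L$. If $\EE\Gamma\le\varepsilon N$, then \eqref{eq:Theta} gives $\EE\Theta\le\vartheta N$, where $\vartheta=\inf_{\delta>0}(\delta+c_\delta\varepsilon)$ tends to zero with $\varepsilon$. Using $\EE\Tr\bS_L\le NP$ and the Cauchy--Schwarz inequality once more, we obtain from \eqref{eq:diff}
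\[
\frac1N\EE|\imath_L^*-\imath|\le3\vartheta+2\varepsilon+2\sqrt{(1+\vartheta)(\vartheta+\varepsilon)}+2\sqrt{\varepsilon(2+\vartheta+\varepsilon)}=:\omega(\varepsilon).
\]
This function has the required properties. \hfill$\square$

\section{Variance Bound for IBM Channels}\label{app:variance}

We use the notation of Step~4 in the proof of Proposition~\ref{prop:converse}, with $s$ fixed. We have $\Var\Xi=\Var\Lambda+\EE\Var[q\mid\bO]$. For an IBM channel, $\Lambda$ is a sum of $L$ i.i.d.\ square-integrable terms, so $\Var\Lambda=O(N)$.

Given $\bO$, the errors $\bxi_l=\bX_l-\EE[\bX_l\mid\bO_l]$ are independent and centered, and $\bM$ and $\mm_A$ are constants. Let $\bxi$ stack the $\bxi_l$, let $\bM_{lk}$ be the blocks of $\bM$, and put $\bm{b}=\bM(\bmu_L-\mm_A)$. Up to a function of $\bO$, we have $q=q_1+q_2+q_3$ with
\[
q_1=\sum_l\bxi_l^H\bM_{ll}\bxi_l,\qquad q_2=2\Re\sum_{l<k}\bxi_l^H\bM_{lk}\bxi_k,\qquad q_3=2\Re(\bm{b}^H\bxi).
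\]
The terms of $q_1$ are conditionally independent, and those of $q_2$ are conditionally uncorrelated. Since $\|\bM\|\le\kappa$,
\begin{align*}
\Var[q_1\mid\bO]&\le\kappa^2\sum_l\EE[\|\bxi_l\|^4\mid\bO],\\
\Var[q_2\mid\bO]&\le2\Tr(\bM\bS_L\bM\bS_L)\le2\kappa^2\Tr\bS_L^2,\\
\Var[q_3\mid\bO]&\le4\bm{b}^H\bS_L\bm{b}\le4\|\bm{b}\|^2(\Tr\bS_L^2)^{1/2}.
\end{align*}
The input has finite fourth moments, so $\EE\Tr\bS_L^2\le\sum_l\EE\|\bxi_l\|^4=O(N)$. Since $\|\mm_A\|^2\le2NP$, we also have $\EE\|\bm{b}\|^4=O(N^2)$. The three bounds thus have means $O(N)$, $O(N)$ and $O(N^{3/2})$. Hence $\Var\Xi=O(N^{3/2})$, uniformly over the decoder. \hfill$\square$

\end{document}
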